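\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem*{theorem}{Theorem}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dto}{\stackrel{\mathcal D}{\longrightarrow}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A Short Derivation of the Null Limit\\ of the Single Joinpoint Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The joinpoint test asks whether a linear trend bends at an unknown time. Shi and Lund found that its trimmed statistic converges under the null hypothesis to the absolute supremum of an explicit Gaussian process, and that the untrimmed supremum is infinite. This note gives a short, complete proof of both statements for independent, identically distributed errors with finite variance. A bend can be modeled by a regressor supported on either side of the changepoint. Choosing opposite sides for two changepoints reduces their exact covariance to two elementary sums. Tightness then needs only a second moment, and divergence follows from finitely many nearly independent normal variables.
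\end{abstract}

\noindent\textbf{Keywords:} Gaussian Process, Joinpoint Model, Orthogonal Projection, Tightness.

\section{Introduction}

A changepoint analysis begins by asking whether one model describes an entire record. When the time of a possible change is unknown, the usual test computes a statistic at each candidate time and keeps the largest. Its critical values therefore depend on the joint behavior of all these statistics.

In many records it is the rate of growth that changes, while the level does not jump. Global temperatures \citep{beaulieu} are one example, and similar kinks are studied in economics \citep{hansen}. The joinpoint model describes such data by two lines that meet.

\citet{shilund} identified the null limit of the test for a single joinpoint through a long computer-assisted calculation. This note proves their result, under the same assumptions, by an argument that can be checked by hand. The only limit theory used is Lindeberg's central limit theorem and the basic facts of weak convergence. Section~2 contains the whole proof and closes with the full statement. Section~3 concerns the use of the test.

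\section{Model and Changepoint Test Statistic}

With $x_+=\max(x,0)$, the model having a joinpoint at time $k$ is
\[
X_i=\mu+\alpha i+\beta(i-k)_+ +\epsilon_i,\qquad 1\le i\le n.
\]
The $\epsilon_i$ are independent and identically distributed, with mean zero and variance $\sigma^2\in(0,\infty)$. Let $\hat\beta_k$ be the least squares estimator of $\beta$ for a given $k$. The statistics for testing $H_0:\beta=0$ are
\[
J_k=\frac{\hat\beta_k}{\Var(\hat\beta_k)^{1/2}},\qquad
J_{\max}=\max_{2\le k\le n-2}|J_k|,\qquad
J_{\max,\delta}=\max_{k:\,\delta<k/n<1-\delta}|J_k|,
\]
where $\delta\in(0,1/2)$ is fixed and $n$ is large. Throughout this section $H_0$ holds. Dividing the data by $\sigma$ leaves $J_k$ unchanged, so we take $\sigma=1$.

There are several earlier approaches to these statistics. \citet{shilund} solve the normal equations and expand the resulting covariances as ratios of large polynomials. They do not verify tightness. For divergence they use the law of the iterated logarithm and an upper bound on the limiting covariance, although such a bound alone cannot force divergence (the zero process satisfies it). Both steps are proved below.

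\citet{davies}, \citet{knowles} and \citet{fang} study significance levels under normal errors. The last paper gives the limiting variance and writes the covariance as a raw term minus a regression correction. For general errors, one can view the numerator of $J_k$ as an iterated partial sum of residuals and use the invariance principles of \citet{macneill} and \citet{jandhyala}. That route rests on Donsker's theorem and leaves a covariance kernel to be integrated twice. The general likelihood ratio theorem of \citet{ekvall} takes weak convergence of the score process as a hypothesis.

In the argument below the raw covariance term is zero, no kernel is integrated, and no invariance principle or maximal inequality is needed. It starts from the projection formula of \citet{frisch}, which \citet{baranowski} also apply to this model. Their explicit contrast vector determines the case $k=\ell$ of \eqref{exact}. Left and right hinge functions are familiar from spline regression \citep{friedman}, and the devices used for tightness and divergence are standard. The contribution here is the use of opposite hinges in \eqref{key}, and the short proof that results.

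Besides continuous mapping and Slutsky's lemma, we use two textbook facts.
\begin{itemize}
\item[(A)] If real weights satisfy $\max_i|w_{ni}|\to0$ and $\sum_iw_{ni}^2\to v<\infty$, then $\sum_iw_{ni}\epsilon_i\dto N(0,v)$. This is Lindeberg's theorem: for $\eta>0$, the Lindeberg sum is at most $(\sum_iw_{ni}^2)\,E[\epsilon_1^2;\,|\epsilon_1|\max_i|w_{ni}|>\eta]\to0$.
\item[(B)] A tight sequence of random elements of $C[0,1]$ whose finite-dimensional distributions converge has a limit in distribution in $C[0,1]$. This is a consequence of Prohorov's theorem \citep[Sections 5 and 7]{billingsley}.
\end{itemize}

\paragraph{The estimator.}
In $\mathbb R^n$, the linear sequences are spanned by the orthogonal vectors $\one=(1,\dots,1)^\top$ and $u=(2i-n-1)_{i=1}^n$. The orthogonal projection onto their span is
\begin{equation}\label{proj}
P=\frac{\one\one^\top}{n}+\frac{3\,uu^\top}{n(n^2-1)}.
\end{equation}
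Put $Q=I-P$, and define the right hinge $h_x=((i-x)_+)_{i=1}^n$ for real $x\in[0,n]$. For $2\le k\le n-2$ the sequence $h_k$ is not linear, so $Qh_k\ne0$. Replacing the regressor $h_k$ by $Qh_k$ preserves its coefficient and makes the design orthogonal. Hence $\hat\beta_k=\ip{Qh_k}{X}/\|Qh_k\|^2$, and under $H_0$,
\begin{equation}\label{J}
\Var(\hat\beta_k)=\frac1{\|Qh_k\|^2},\qquad J_k=\frac{\ip{Qh_k}{\epsilon}}{\|Qh_k\|}.
\end{equation}

\paragraph{The covariance.}
Let $g_k=((k-i)_+)_{i=1}^n$ be the left hinge. The difference $h_k-g_k=(i-k)_{i=1}^n$ is linear, so $Qh_k=Qg_k$. For integers $0\le k\le\ell\le n$, the vectors $g_k$ and $h_\ell$ have disjoint supports. Therefore
\begin{equation}\label{key}
\ip{Qh_k}{Qh_\ell}=\ip{Qg_k}{h_\ell}=-\ip{Pg_k}{h_\ell}.
\end{equation}
By \eqref{proj}, only inner products with $\one$ and $u$ remain. The sums $\sum_i(k-i)_+=\binom k2$ and $\sum_ii(k-i)_+=\binom k2\frac{k+1}3$ give
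\[
\ip{g_k}{\one}=\binom k2,\qquad \ip{g_k}{u}=-\binom k2\frac{3n+1-2k}{3}.
\]
The reflection $i\mapsto n+1-i$ fixes $\one$, sends $u$ to $-u$, and sends $h_\ell$ to $g_m$, where $m=n+1-\ell$. Thus \eqref{key} reads
\begin{equation}\label{exact}
\ip{Qh_k}{Qh_\ell}=\frac1n\binom k2\binom m2
\left[\frac{(3n+1-2k)(3n+1-2m)}{3(n^2-1)}-1\right].
\end{equation}
With $t=k/n$ and $s=\ell/n$, this is $n^3\{K(t,s)+O(1/n)\}$ uniformly in $k\le\ell$, where
\begin{equation}\label{K}
K(t,s)=\frac{t^2(1-s)^2}{4}\left[\frac{(3-2t)(1+2s)}3-1\right]
=\frac{t^2(1-s)^2(3s-t-2st)}6
\end{equation}
for $t\le s$. Extend $K$ to $[0,1]^2$ by symmetry. It is continuous, and $K(t,t)=t^3(1-t)^3/3$.

\paragraph{The limit process.}
Define
\[
Z_n(t)=n^{-3/2}\ip{Qh_{nt}}{\epsilon},\qquad 0\le t\le1.
\]
Its paths are continuous and linear between the grid points $k/n$, and $Z_n(0)=0$. Its covariance $K_n(t,s)$ is therefore a convex combination of the covariances at neighboring grid points. By \eqref{exact} and \eqref{K}, $K_n\to K$ uniformly on $[0,1]^2$.

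The entries of $P$ are at most $4/n$ in absolute value, and those of $h_x$ lie in $[0,n]$. So the entries of $Qh_x$ are at most $5n$ in absolute value. Any fixed combination $\sum_jc_jZ_n(t_j)$ is thus a weighted sum of the errors, with weights uniformly $O(n^{-1/2})$ and variance tending to $\sum_{j,j'}c_jc_{j'}K(t_j,t_{j'})$. By (A) and the Cram\'er--Wold device, the finite-dimensional distributions of $Z_n$ converge to centered Gaussian laws with covariance $K$.

For tightness, differentiate. Off the grid, $Z_n'(t)=-n^{-1/2}\ip{Qa_t}{\epsilon}$, where $a_t$ is the indicator vector of $\{i:i>nt\}$. Since $Q$ is an orthogonal projection,
\[
E[Z_n'(t)^2]=\|Qa_t\|^2/n\le1.
\]
By Markov's inequality, $\int_0^1Z_n'(t)^2\,dt\le M^2$ with probability at least $1-M^{-2}$. On that event, the Cauchy--Schwarz inequality places $Z_n$ in
\[
\{f\in C[0,1]:\ f(0)=0,\ |f(t)-f(s)|\le M|t-s|^{1/2}\text{ for all }s,t\}.
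\]
This set is compact by the Arzel\`a--Ascoli theorem, so $(Z_n)$ is tight. By (B), $Z_n\dto Z$ in $C[0,1]$, where $Z$ is a continuous centered Gaussian process with covariance $K$.

Set $G(t)=Z(t)/K(t,t)^{1/2}$ for $0<t<1$. This process is continuous with unit variance, and \eqref{K} gives
\begin{equation}\label{G}
\Cov(G(t),G(s))=\frac{3s-t-2st}{2s(1-t)}\sqrt{\frac{t(1-s)}{s(1-t)}},\qquad 0<t\le s<1.
\end{equation}

\paragraph{Divergence.}
Because $3s-t-2st=3s(1-t)-t(1-s)$, the covariance depends only on an odds ratio:
\begin{equation}\label{odds}
\Cov(G(t),G(s))=\tfrac12(3-\rho)\sqrt\rho,\qquad \rho=\frac{t/(1-t)}{s/(1-s)}\le1.
\end{equation}
Fix an integer $d$ and take $t_j=q^j/(1+q^j)$ for $1\le j\le d$, with $q>1$. Distinct points have $\rho\le1/q$. As $q\to\infty$, the covariance matrix of the Gaussian vector $(G(t_1),\dots,G(t_d))$ therefore tends to the identity. With $\Phi$ the standard normal distribution function, for every $x>0$,
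\[
\Pr\Big(\sup_{0<t<1}|G(t)|\le x\Big)\le\lim_{q\to\infty}\Pr\Big(\max_{j\le d}|G(t_j)|\le x\Big)=(2\Phi(x)-1)^d.
\]
Since $d$ is arbitrary, the left side is zero. Hence $\sup_{0<t<1}|G(t)|=\infty$ almost surely.

\paragraph{The test statistics.}
On $[\delta,1-\delta]$, the variance $K_n(t,t)$ converges uniformly to $K(t,t)$, which is bounded away from zero. Consequently $G_n(t)=Z_n(t)/K_n(t,t)^{1/2}$ is defined there for large $n$, and $G_n\dto G$ in $C[\delta,1-\delta]$. By \eqref{J}, $J_k=G_n(k/n)$. Every point of the interval is within $1/n$ of a grid point in $(\delta,1-\delta)$, so
\[
0\le\sup_t|G_n(t)|-J_{\max,\delta}\le\sup_{|t-s|\le1/n}|G_n(t)-G_n(s)|,
\]
where $s$ and $t$ range over $[\delta,1-\delta]$. The right side tends to zero in probability, because $(G_n)$ is tight and compact sets of continuous functions are equicontinuous. Thus $J_{\max,\delta}\dto\sup_{\delta\le t\le1-\delta}|G(t)|$. By continuity of $G$, this supremum is finite and is unchanged if the endpoints are removed.

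Finally, $J_{\max}\ge J_{\max,\delta}$ for large $n$. For every $x>0$ and every $\delta$, it follows that
\[
\limsup_{n\to\infty}\Pr(J_{\max}\le x)\le\Pr\Big(\sup_{\delta<t<1-\delta}|G(t)|\le x\Big).
\]
As $\delta\downarrow0$, the right side decreases to $\Pr(\sup_{0<t<1}|G(t)|\le x)=0$. This completes the proof of the result of \citet{shilund}.

\begin{theorem}
Suppose that $H_0$ holds and that the errors are independent and identically distributed with mean zero and variance $\sigma^2\in(0,\infty)$. There is a continuous, centered, unit-variance Gaussian process $G$ on $(0,1)$ with covariance \eqref{G}, and the following statements hold.
\begin{itemize}
\item[(i)] For every $\delta\in(0,1/2)$, as $n\to\infty$,
\[
J_{\max,\delta}\dto\sup_{\delta<t<1-\delta}|G(t)|,
\]
and the limit is almost surely finite.
\item[(ii)] Almost surely $\sup_{0<t<1}|G(t)|=\infty$, and $J_{\max}\to\infty$ in probability.
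\end{itemize}
\end{theorem}

Equations \eqref{J} and \eqref{exact} also give every variance and covariance for finite $n$. A reader comparing them with the polynomials printed in \citet{shilund} will find a discrepancy. For example, $g_2$ is a unit vector, so $\Var(\hat\beta_2)=\|Qg_2\|^{-2}\ge1$, whereas the printed ratio at $k=2$ is asymptotic to $3/(2n^2)$. The discrepancy is of lower order when $k/n\to t\in(0,1)$ and does not affect their limit.

\section{Application}

In practice $\sigma$ is estimated. Under $H_0$ we have $\|QX\|^2=\|\epsilon\|^2-\|P\epsilon\|^2$ and $E\|P\epsilon\|^2=2\sigma^2$. By the law of large numbers, the residual mean square of the straight-line fit is consistent for $\sigma^2$. The fit with a joinpoint at $k$ has residual sum of squares $\|QX\|^2-\sigma^2J_k^2$. By (i), its residual mean square is also consistent, uniformly over the trimmed range. Part (i) therefore holds with either estimator in place of $\sigma^2$.

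The form \eqref{odds} also makes the upcrossing bound of \citet{davies} explicit; compare \citet[Proposition 3]{fang}. Use the time scale $\log\{t/(1-t)\}$, as is classical for the standardized Brownian bridge. Then $G$ is stationary, with covariance at lag $\tau$ equal to
\[
\tfrac32e^{-|\tau|/2}-\tfrac12e^{-3|\tau|/2}=1-\tfrac38\tau^2+o(\tau^2).
\]
Rice's formula \citep[Chapter 7]{leadbetter} applies to any continuous, centered, stationary Gaussian process with covariance $1-\lambda\tau^2/2+o(\tau^2)$. It states that the mean number of upcrossings of $x$ in time $T$ is $T\sqrt\lambda\,e^{-x^2/2}/(2\pi)$. Here $\lambda=3/4$ and $T=2\log\{(1-\delta)/\delta\}$. A path that exceeds $x>0$ in absolute value must start outside $(-x,x)$, upcross $x$, or downcross $-x$. Hence
\begin{equation}\label{rice}
\Pr\Big(\sup_{\delta<t<1-\delta}|G(t)|>x\Big)\le2\{1-\Phi(x)\}+\frac{\sqrt3}{\pi}\log\Big(\frac{1-\delta}{\delta}\Big)e^{-x^2/2}.
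\end{equation}
Table~\ref{tab} evaluates this bound at three of the quantiles reported by \citet{shilund}.

\begin{table}[ht]
\centering
\caption{The bound \eqref{rice} at reported quantiles, for $\delta=0.05$.}\label{tab}
\smallskip
\begin{tabular}{lccc}
\hline
Nominal tail probability & 0.05 & 0.01 & 0.001\\
Reported quantile & 2.658 & 3.207 & 3.852\\
Bound \eqref{rice} & 0.0553 & 0.0108 & 0.0011\\
\hline
\end{tabular}
\end{table}

For annual global temperature anomalies from 1850 to 2023, those authors report a maximal statistic of $17.46$, attained in 1972. With $\delta=0.05$, the bound is already below $0.001$ at $x=3.9$. Their rejection of a single linear trend, in the model with independent errors, can thus be confirmed from \eqref{rice} without a table of quantiles.

\section{Conclusion}

The null limit of the joinpoint test follows from three observations. Opposite hinges have disjoint supports, which gives the exact covariance. The derivative of the numerator process has variance at most one, which gives tightness. Points with widely separated odds are nearly independent in the limit, which gives divergence without trimming. None of these steps requires more than a finite error variance.

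\begin{thebibliography}{99}

\bibitem[Baranowski et al.(2019)]{baranowski}
R.~Baranowski, Y.~Chen and P.~Fryzlewicz. Narrowest-over-threshold detection of multiple change points and change-point-like features. \emph{J. R. Stat. Soc. B}, 81:649--672, 2019. arXiv:1609.00293.

\bibitem[Beaulieu et al.(2024)]{beaulieu}
C.~Beaulieu, C.~Gallagher, R.~Killick, R.~Lund and X.~Shi. A recent surge in global warming is not detectable yet. \emph{Commun. Earth Environ.}, 5:576, 2024.

\bibitem[Billingsley(1999)]{billingsley}
P.~Billingsley. \emph{Convergence of Probability Measures}. Wiley, second edition, 1999.

\bibitem[Davies(1987)]{davies}
R.~B. Davies. Hypothesis testing when a nuisance parameter is present only under the alternative. \emph{Biometrika}, 74:33--43, 1987.

\bibitem[Ekvall et al.(2026)]{ekvall}
K.~O. Ekvall, O.~H\"ossjer, M.~Bottai and J.~M.~P. Albin. Asymptotics for likelihood ratio tests of boundary points with singular information and unidentifiable nuisance parameters. arXiv:2605.08471, 2026.

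\bibitem[Fang and Siegmund(2020)]{fang}
X.~Fang and D.~Siegmund. Detection and estimation of local signals. arXiv:2004.08159, 2020.

\bibitem[Friedman(1991)]{friedman}
J.~H. Friedman. Multivariate adaptive regression splines. \emph{Ann. Statist.}, 19:1--67, 1991.

\bibitem[Frisch and Waugh(1933)]{frisch}
R.~Frisch and F.~V. Waugh. Partial time regressions as compared with individual trends. \emph{Econometrica}, 1:387--401, 1933.

\bibitem[Hansen(2017)]{hansen}
B.~E. Hansen. Regression kink with an unknown threshold. \emph{J. Bus. Econom. Statist.}, 35:228--240, 2017.

\bibitem[Jandhyala and MacNeill(1997)]{jandhyala}
V.~K. Jandhyala and I.~B. MacNeill. Iterated partial sum sequences of regression residuals and tests for changepoints with continuity constraints. \emph{J. R. Stat. Soc. B}, 59:147--156, 1997.

\bibitem[Knowles and Siegmund(1989)]{knowles}
M.~Knowles and D.~Siegmund. On Hotelling's approach to testing for a nonlinear parameter in regression. \emph{Int. Stat. Rev.}, 57:205--220, 1989.

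\bibitem[Leadbetter et al.(1983)]{leadbetter}
M.~R. Leadbetter, G.~Lindgren and H.~Rootz\'en. \emph{Extremes and Related Properties of Random Sequences and Processes}. Springer, 1983.

\bibitem[MacNeill(1978)]{macneill}
I.~B. MacNeill. Properties of sequences of partial sums of polynomial regression residuals with applications to tests for change of regression at unknown times. \emph{Ann. Statist.}, 6:422--433, 1978.

\bibitem[Shi and Lund(2025)]{shilund}
X.~Shi and R.~Lund. The asymptotic distribution for a single joinpoint changepoint model. arXiv:2511.17942, 2025.

\end{thebibliography}

\end{document}
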